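# The Price of Blind Calibration in Line Probe Microscopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scanning line probe measures blurred line integrals of a sample, and its point spread function (PSF) varies between scans. Kuo, Dorfi, Esposito and Wright proposed fitting a separate PSF to each scan. They also observed that, without such fitting, the least eigenvalue of the measurement Gram matrix hardly depends on the number $k$ of separated motifs. We determine how much of this stability survives calibration.

We consider samples of fixed density with intensities in $[0,1]$, scanned at all angles. Each fitted PSF ranges over the span of a nominal PSF and its first $P-1$ derivatives. For a class of smooth scan profiles that includes Gaussians, the worst-case least eigenvalue, modulo overall scale, is $k^{-(P-1)}$ over separated configurations and $k^{-\lfloor (P+1)/3\rfloor}$ on any fixed lattice, both up to logarithmic factors. No choice of scan angles improves either exponent. For hard discs and the original PSF family, we construct two images at squared distance of order $k$ whose scans, after slight changes of PSF width, differ by a bounded mean square.

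## I. Introduction

Line probe microscopy replaces the sharp tip of a scanning microscope by a straight edge, so that each reading integrates the sample along a line [2]. Kuo, Dorfi, Esposito and Wright [1] developed a compressed sensing reconstruction for this instrument, for images made of many translates of one motif.

Two parts of their work concern us. The first is an analysis of conditioning. They compute the least eigenvalue of an approximate Gram matrix for Gaussian motifs on a hexagonal lattice and find it nearly independent of the number of motifs. They conjecture that the separation governs it for every configuration. The second is *blind calibration*. The PSF depends on how the probe touches the sample, so their algorithm estimates a few PSF parameters per scan together with the image.

The first part treats the PSF as known, and the second does not. One might expect this to matter little, since a scan of a large sample contains many readings and only a few extra unknowns. We show that in the worst case it costs a power of the number of motifs, and we find the power.

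The loss comes from order in the sample. A periodic ripple in the intensities has its spectrum in a few narrow peaks, and a line scan sees the spectrum along one line. Almost all information about the ripple therefore lies in a small fraction of the scans. Changing the PSF of just those scans imitates a change of the ripple.

Section II sets up the model. Section III proves the stability estimates, and Section IV constructs samples that attain them.

### A. Contribution

We measure conditioning by $\lambda_P$, the least eigenvalue of the Gram matrix after $P$ linear PSF parameters per scan are eliminated. These correspond to gain, offset, width, skew and so on. Samples have $k$ sites at fixed density, intensities in $[0,1]$, and total intensity of order $k$. The first two results use hypotheses (H1) and (H2) below, which Gaussian motifs satisfy.

- **Separated samples.** With uniformly distributed angles, $\lambda_P\ge ck^{-(P-1)}$. For every distribution of angles, some sample has $\lambda_P\le Ck^{-(P-1)}\log^2k$ (Theorems III.2 and IV.5).
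- **Lattice samples.** On any fixed lattice, the exponent is $b=\lfloor(P+1)/3\rfloor$ instead. The two bounds match up to a constant, except for one factor $\log k$ when $P\equiv2\pmod 3$ (Theorems III.4 and IV.4).
- **The PSF of [1].** An unknown Gaussian width alone causes a loss of order $k$ on any lattice, also for hard discs. Up to logarithms, this persists when all intensities lie in $[1/4,3/4]$ (Theorem IV.6).

The exponents of $1/k$ in the first two results are as follows.

| Parameters per scan $P$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Fixed lattice | 0 | 1 | 1 | 1 | 2 | 2 | 2 | 3 |
| Worst separated configuration | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |

Thus an unknown gain costs only a constant. From three parameters on, the hexagonal lattice is polynomially better conditioned than the worst configuration. The samples that attain exponents above one fade smoothly to zero at their boundary.

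### B. Related work

*1) Conditioning with a known PSF.* Eigenvalue bounds that depend only on separation follow from Ingham-type inequalities [3] and from radial basis function theory [4]. See [5] for recent estimates. We do not claim this part of the conjecture in [1] as new. The sparse tomography guarantees in [6], [7] also assume a known forward operator.

*2) Self-calibration.* The Helgason–Ludwig moment conditions [8] are the classical way to align projections, and they underlie uniqueness results for unknown views [9]. Lemma III.1(b) is a quantitative use of that idea. Joint optimization of the image and the alignment is studied in [10], [11], and Schur complements of the joint Hessian appear in [10]. Guarantees for self-calibration with random sensing matrices are given in [12]. We know of no earlier matching bounds for the effect of per-projection calibration as the sample grows.

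*3) Tools.* We use the repeated-convolution cutoffs of Ehrenpreis [14, Ch. 1] and a division of frequencies into good and bad ones in the manner of Kovrijkine [13]. Everything needed from these is proved below.

## II. Line scan measurement model

### A. Line scans

Let $u_\theta=(\cos\theta,\sin\theta)$ be the sweeping direction. Let $\mathcal L_\theta[Y](t)$ be the integral of an image $Y$ over the line $\langle u_\theta,x\rangle=t$. Our images are $\sum_{w\in W}X_wD(\cdot-w)$, where $D$ is a radial motif and $W\subset\mathbb R^2$ is a finite set of sites.

For a nominal PSF $\psi$, one motif has the real scan profile $\phi=\psi*\mathcal L_0[D]$. The scan of the image is
$$\mathcal R_\theta[X](t)=\sum_{w\in W}X_w\,\phi(t-\langle u_\theta,w\rangle).$$
Its Fourier transform is $\hat\phi(\rho)\hat X(\rho u_\theta)$, where $\hat X(\xi)=\sum_wX_we^{-2\pi i\langle\xi,w\rangle}$.

The stability estimates use the first hypothesis below, and the constructions use the second.

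- **(H1)** $\phi$ is a Schwartz function, and $\hat\phi$ has no real zero.
- **(H2)** $|\hat\phi(\rho)|\le Ce^{-c\rho^2}$.

Both hold for a Gaussian motif with an ideal, a Gaussian, or a one-sided exponential PSF.

Fix $d,A,\kappa>0$. A *sample of size $n$* consists of a $d$-separated set $W$ in the disc $B(0,An)$ and intensities
$$X\in[0,1]^W,\qquad \sum_wX_w\ge\kappa n^2 .$$
Then $k=|W|\asymp n^2$. Zero intensities are allowed, so $W$ may be a pixel grid that contains an unknown support.

Throughout, $n$ is a sufficiently large integer. Constants may depend on $P,\phi,d,A,\kappa$ and on the lattice, if there is one. They do not depend on $n$, the sample or the angles.

### B. Blind calibration

Fix $P\ge1$. In each scan, the fitted PSF may be any real combination of $\psi,\psi',\dots,\psi^{(P-1)}$. This is the tangent space obtained by varying the mass and the first $P-1$ cumulants of the PSF. In frequency, it multiplies the scan by an element of
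$$\mathcal Q_P=\Big\{Q(\rho)=\sum_{j<P}c_j(i\rho)^j:\ c_j\in\mathbb R\Big\}.$$

A *design* is a probability measure $\nu$ on the angles. For example, $m$ scans correspond to $m$ equal atoms. For $F\in\mathbb R^W$, define
$$\varepsilon_\theta^2=\min_{Q\in\mathcal Q_P}\int|\hat\phi(\rho)|^2\,\big|\hat F(\rho u_\theta)-Q(\rho)\hat X(\rho u_\theta)\big|^2d\rho,\qquad \mathcal M_P(F\mid X)=\int\varepsilon_\theta^2\,d\nu(\theta).$$
This is the least misfit that the candidate $X$ can achieve, after calibration, against the nominal scans of $F$.

The misfit is a quadratic form in $F$, namely the Schur complement of the PSF block in the joint Gram matrix. It is unchanged when a multiple of $X$ is added to $F$. We therefore set
$$\lambda_P(X)=\min_{F\notin\mathbb RX}\frac{\mathcal M_P(F\mid X)}{\operatorname{dist}(F,\mathbb RX)^2},$$
with distance in $\ell^2(W)$.

This quantity controls the error of a blind fit. Suppose the nominal scans of $F$ are observed with noise of root mean square at most $\epsilon$. If a sample $X$ with calibrated PSFs fits the data to within $\epsilon$, then
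$$\operatorname{dist}(F,\mathbb RX)\le2\epsilon\,\lambda_P(X)^{-1/2}.$$

## III. Promises of blind calibration

In this section we assume (H1), and $\nu$ is uniform on $[0,2\pi)$.

### A. Calibration from moments

Fix a sample $X$ and $F\notin\mathbb RX$. Subtract a multiple of $X$ from $F$ and rescale, to obtain $f$ with
$$\hat f(0)=0,\qquad\|f\|_2=1.$$
Let $Q_\theta=\sum_jc_j(\theta)(i\rho)^j$ be the minimizing polynomial for $f$, and let $\varepsilon_\theta$ be the corresponding residual norm. The minimizer is unique and continuous in $\theta$, since $\hat\phi\hat X$ does not vanish near the origin. Put
$$e_\theta(\rho)=\hat f(\rho u_\theta)-Q_\theta(\rho)\hat X(\rho u_\theta),\qquad\delta_\theta=\varepsilon_\theta+n^{-P},\qquad\delta^2=\mathbb E_\theta\,\delta_\theta^2 .$$

We have $\delta^2\le2\mathcal M_P(f\mid X)+2n^{-2P}$ and $\operatorname{dist}(f,\mathbb RX)\le1$. So, for $m<P$, it suffices to prove $\delta\ge cn^{-m}$ in order to conclude $\lambda_P(X)\ge ck^{-m}$.

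The ratio $h=\hat f/\hat X$ is smooth near the origin. Let $T_j$ be its homogeneous Taylor term of degree $j$ there, and note that $T_0=0$. We will use the elementary inequality
$$\sup_I|g|^2\le C\int_I\big(n|g|^2+n^{-1}|g'|^2\big)\tag{III.1}$$
for intervals $I$ of length at least $1/n$.

**Lemma III.1** [Residuals and moments]. *For each fixed $R\ge2$ and every $\theta$:*

*(a) $\|e_\theta^{(j)}\|_{L^2[-R,R]}\le Cn^j\delta_\theta$ for $0\le j\le P$.*

*(b) $|i^jc_j(\theta)-T_j(u_\theta)|\le Cn^{j-3/2}\delta_\theta$ for $0\le j<P$.*

*(c) $\int_{-R}^R|\hat X(\rho u_\theta)|^2d\rho\le Cn^3$.*

**Proof.** (a) We first bound the coefficients crudely. The function $\hat\phi\, Q_\theta\hat X$ is an orthogonal projection of $\hat\phi\hat f$, so its $L^2$ norm is at most $Cn$. Since $X\ge0$, we have $|\hat X(\rho u_\theta)|\ge\kappa n^2/2$ for $|\rho|\le c/n$. Hence $\int_{|\rho|\le c/n}|Q_\theta|^2\le C$. Equivalence of norms on polynomials, after rescaling, gives $|c_j(\theta)|\le Cn^P$.

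Let $r_\theta$ be the inverse Fourier transform of $\hat\phi e_\theta$, so that $\|r_\theta\|_2=\varepsilon_\theta$. It is a combination of translates of $\phi,\dots,\phi^{(P-1)}$, centered in $[-An,An]$, with polynomially bounded coefficients. As $\phi$ is Schwartz, the $L^2$ norm of $t^jr_\theta$ on $|t|\ge2An$ is at most $Cn^{-P}$. Therefore
$$\|(\hat\phi e_\theta)^{(j)}\|_2=(2\pi)^j\|t^jr_\theta\|_2\le Cn^j\delta_\theta .$$
The function $1/\hat\phi$ is smooth on $[-R,R]$, so the Leibniz rule gives (a).

(b) By (a) and (III.1), $|e_\theta^{(j)}(0)|\le Cn^{j+1/2}\delta_\theta$ for $j<P$. Since $X\ge0$, the $j$th radial derivative of $\hat X$ at the origin has modulus at most $Cn^j\hat X(0)$. The $j$th radial derivative of $1/\hat X$ there is thus $O(n^{j-2})$. Now compare Taylor coefficients in
$$h(\rho u_\theta)-Q_\theta(\rho)=e_\theta(\rho)/\hat X(\rho u_\theta).$$

(c) A strip of unit width contains $O(n)$ sites, so $\|\mathcal R_\theta[X]\|_\infty\le Cn$. Also $\|\mathcal R_\theta[X]\|_1\le Cn^2$. Thus $\|\mathcal R_\theta[X]\|_2^2\le Cn^3$, and $|\hat\phi|$ is bounded below on $[-R,R]$. ∎

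### B. Stability for separated samples

Part (b) shows that the fitted PSFs nearly come from one polynomial on the plane. Such a polynomial replaces each site by a multipole, and separated multipoles can be told apart.

**Theorem III.2** [Separated samples]. *Under (H1), with uniform angles, every sample satisfies $\lambda_P(X)\ge ck^{-(P-1)}$.*

**Proof.** We use the following form of Ingham's inequality. There is $R=R(d,P)\ge 2$ such that, for all polynomials $p_w$ of degree less than $P$,
$$\int_{|\xi|\le R}\Big|\sum_{w\in W}p_w(\xi)e^{-2\pi i\langle\xi,w\rangle}\Big|^2d\xi\ge c\sum_w|p_w(0)|^2.\tag{III.2}$$

To prove it, fix a nonzero $\beta\in C_c^\infty(B(0,d/2))$ and define $G$ by $\hat G=\hat\beta\sum_wp_we^{-2\pi i\langle\cdot,w\rangle}$. Then $G$ is a sum of disjointly supported functions. Equivalence of norms on polynomials gives
$$\|\hat G\|_2^2\ge c\sum_w\|p_w\|^2,\qquad\big\||\xi|\hat G\big\|_2^2\le C\sum_w\|p_w\|^2,$$
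where $\|p_w\|$ is the norm of the coefficient vector. For large $R$, at least half of $\|\hat G\|_2^2$ therefore comes from $|\xi|\le R$. Since $\hat\beta$ is bounded, (III.2) follows.

Now let $T=\sum_{j<P}T_j$. On the line through $u_\theta$ we have $\hat f-T\hat X=e_\theta+(Q_\theta-T)\hat X$. By Lemma III.1, its norm in $L^2[-R,R]$ is at most
$$C\delta_\theta+Cn^{P-5/2}\delta_\theta\cdot n^{3/2}\le Cn^{P-1}\delta_\theta .$$
Integrating in polar coordinates gives $\int_{|\xi|\le R}|\hat f-T\hat X|^2\le Cn^{2P-2}\delta^2$.

Apply (III.2) with $p_w=f_w-X_wT$. Since $p_w(0)=f_w$, we obtain $1\le Cn^{2P-2}\delta^2$. ∎

Taking constant $p_w$ in (III.2) recovers the classical bound $\mathbb E_\theta\|\mathcal R_\theta[F]\|_2^2\ge c\|F\|_2^2$ for a known PSF.

### C. Stability on a lattice

Suppose $W$ lies in a lattice $\Lambda$ with basis $v_1,v_2$. Let $\Lambda^*$ be the dual lattice, with dual basis $v_1^*,v_2^*$ and fundamental parallelogram $\Omega$. Then $h$ is $\Lambda^*$-periodic, so each of its values is seen from many directions. Put
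$$b=\lfloor(P+1)/3\rfloor,\qquad\text{so that}\quad b\le P-1\le3b .$$

Choose $q_0\in\Lambda^*$ and $R\ge2$ such that the grid
$$\Gamma=\{q_0+j_1v_1^*+j_2v_2^*:0\le j_1,j_2\le b\}$$
satisfies $1\le|\xi+q|\le R$ for all $\xi\in\Omega$ and $q\in\Gamma$. For a set $S$ of $b$ positive integers, define the radial operator
$$\mathcal E_S=\prod_{j\in S}\big(1-j^{-1}\rho\,\partial_\rho\big).$$
It annihilates $\rho^j$ for every $j\in S$.

**Lemma III.3** [Extrapolation from aliases]. *There are bounded real weights $\omega_q(\xi)$, for $q\in\Gamma$ and $\xi\in\Omega$, with the following property. If $g$ is $\Lambda^*$-periodic and smooth near $\xi$, and $T$ is a polynomial of degree at most $b$ with $T(0)=0$, then*
$$g(\xi)=\sum_{q\in\Gamma}\omega_q(\xi)\,\mathcal E_S[g-T](\xi+q).$$

**Proof.** Expand $\mathcal E_S=1+\sum_{j=1}^b\gamma_j\rho^j\partial_\rho^j$. For $z\in\xi+\Lambda^*$, periodicity gives
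$$\mathcal E_S[g-T](z)=g(\xi)+\sum_{j=1}^b\gamma_j\nabla^jg(\xi)[z,\dots,z]-\mathcal E_ST(z).$$
For fixed $\xi$, the right side is a polynomial in $z$ of degree at most $b$. Its value at $z=0$ is $g(\xi)$, because $\mathcal E_S$ maps each homogeneous polynomial to a multiple of itself. Tensor-product Lagrange interpolation on $\xi+\Gamma$, evaluated at the origin, supplies the weights. ∎

**Theorem III.4** [Lattice samples]. *Under (H1), with uniform angles, every sample with $W\subset\Lambda$ satisfies $\lambda_P(X)\ge ck^{-b}$.*

**Proof.** *Step 1: a pointwise bound.* Let $T=\sum_{j\le b}T_j$ and write
$$Q_\theta(\rho)=T(\rho u_\theta)+Q_\theta^{\rm lo}(\rho)+Q_\theta^{\rm hi}(\rho),\qquad Q_\theta^{\rm hi}=\sum_{b<j<P}c_j(\theta)(i\rho)^j .$$
By Lemma III.1(b), the coefficients of $Q_\theta^{\rm lo}$ are $O(n^{b-3/2}\delta_\theta)$.

The set $\{b+1,\dots,3b\}$ consists of $b$ even integers, forming $S_0$, and $b$ odd integers, forming $S_1$. Since the $c_j$ are real, $\mathcal E_{S_0}$ annihilates $\operatorname{Re}Q_\theta^{\rm hi}$ and $\mathcal E_{S_1}$ annihilates $\operatorname{Im}Q_\theta^{\rm hi}$.

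Write $\xi+q=\rho_qu_{\theta_q}$. Along each ray, $h-T=e_\theta/\hat X+Q^{\rm lo}_\theta+Q^{\rm hi}_\theta$. Apply Lemma III.3 to $\operatorname{Re}h$ with $S_0$ and $\operatorname{Re}T$, and to $\operatorname{Im}h$ with $S_1$ and $\operatorname{Im}T$. Wherever $\hat X(\xi)\ne0$, we get
$$|h(\xi)|\le C\sum_{q\in\Gamma}\Big(n^{b-3/2}\delta_{\theta_q}+\sum_{j\le b}\big|\partial_\rho^j(e_{\theta_q}/\hat X)(\rho_q)\big|\Big).\tag{III.3}$$

*Step 2: discarding bad frequencies.* Give $\Omega$ its uniform probability measure, so that $\int_\Omega|\hat f|^2=1$. Define
$$\Delta(\xi)=\sum_{q\in\Gamma}\sum_{j\le b}n^{-j}|e_{\theta_q}^{(j)}(\rho_q)|.$$
Polar coordinates and Lemma III.1(a) give $\int_\Omega\Delta^2\le C\delta^2$. For a large constant $K$, we discard three subsets of $\Omega$.

The first, $\Omega_1$, is where $\|\nabla^j\hat f(\xi)\|>Kn^j|\hat f(\xi)|$ for some $1\le j\le b$. Parseval's identity gives $\int_\Omega\|\nabla^j\hat f\|^2\le Cn^{2j}$. Hence $\int_{\Omega_1}|\hat f|^2\le C/K^2$.

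The second, $\Omega_2$, is where, for some $q$, the polynomial $Q_{\theta_q}$ is nonzero and has a complex root within $1/(Kn)$ of $\rho_q$. On each ray this removes length at most $2P/(Kn)$. Apply (III.1) on $[1,R]$ and average over $\theta$. The annulus $1\le|z|\le R$ is covered by boundedly many periods, so
$$\mathbb E_\theta\sup_{1\le\rho\le R}|\hat f(\rho u_\theta)|^2\le Cn .$$
Hence $\int_{\Omega_2}|\hat f|^2\le C/K$.

The third, $\Omega_3$, is where $\Delta\ge|\hat f|/2$. Here $\int_{\Omega_3}|\hat f|^2\le C\delta^2$.

*Step 3: the remaining frequencies.* Fix $\xi$ outside these sets, and fix $q$. Along the ray through $\xi+q$, put $g=\hat f-e_{\theta_q}=Q_{\theta_q}\hat X$. At $\rho_q$ we have
$$|g|\ge|\hat f(\xi)|/2>0,\qquad|g^{(j)}|\le(2K+1)n^j|g|\quad(j\le b).$$
In particular, $Q_{\theta_q}(\rho_q)$ and $\hat X(\xi)$ are nonzero. Since $\xi\notin\Omega_2$, we also have $|Q_{\theta_q}^{(j)}|\le(PKn)^j|Q_{\theta_q}|$ at $\rho_q$.

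Differentiating $1/\hat X=Q_{\theta_q}/g$ now gives $|\partial_\rho^j(1/\hat X)|\le C_Kn^j/|\hat X|$ for $j\le b$. Multiplying (III.3) by $|\hat X(\xi)|$ therefore yields
$$|\hat f(\xi)|\le C_Kn^b\Big(\Delta(\xi)+n^{-3/2}|\hat X(\xi)|\sum_q\delta_{\theta_q}\Big).$$
By periodicity, polar coordinates and Lemma III.1(c),
$$\int_\Omega|\hat X|^2\delta_{\theta_q}^2\le Cn^3\delta^2 .$$

Adding all contributions gives $1\le C/K+C_Kn^{2b}\delta^2$. Choose $K$ with $C/K\le1/2$. ∎

## IV. Problems of blind calibration

In this section we assume (H2), and the design $\nu$ is arbitrary. Each construction produces a sample for suitable $A$ and $\kappa$, which depend only on the lattice or on $d$.

### A. Ripples and resonant angles

Put $\ell=\log n$ and $J=2P+10$.

**Lemma IV.1** [Window]. *For fixed $r>0$ there is an even smooth function $\chi:\mathbb R^2\to[0,1]$, equal to one on $B(0,rn)$ and supported in $B(0,2rn)$, with $|\partial^\alpha\chi|\le C_\alpha n^{-|\alpha|}$. It satisfies*
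$$|\hat\chi(\eta)|\le Cn^2(1+n|\eta|)^{-J}\quad\text{for all }\eta,$$
$$|\hat\chi(\eta)|\le Cn^{-J}(1+|\eta|)^{-J}\quad\text{for }|\eta|\ge\tau:=C_0\ell/n .$$

**Proof.** Take an even smooth $\chi_0$ with values in $[0,1]$, equal to one on $B(0,4r/3)$ and supported in $B(0,5r/3)$. Let $N=\lceil(J+2)\ell\rceil$. Convolve $\chi_0(\cdot/n)$ with $N$ copies of the uniform probability measure on $[-rn/(5N),rn/(5N)]^2$.

These convolutions spread the support by less than $rn/3$. They do not increase the sup norms of derivatives or the modulus of the Fourier transform. For large $C_0$ and $|\eta|\ge\tau$, each one multiplies that modulus by at most $1/e$. ∎

Choose the ripple frequency $\zeta=\zeta_1v_1^*+\zeta_2v_2^*$ at random, with $(\zeta_1,\zeta_2)$ uniform on $[1/8,3/8]^2$. Both $\zeta$ and $2\zeta$ are at distance at least $c$ from $\Lambda^*$. We call the points of $\zeta+\Lambda^*$ *satellites*. For every $g\ge0$, unfolding the sum gives
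$$\mathbb E_\zeta\sum_{z\in\zeta+\Lambda^*}g(z)\le C\int_{\mathbb R^2}g.\tag{IV.1}$$

Let $I_\theta=\{\rho u_\theta:|\rho|\le\ell\}$. Call $\theta$ *resonant* if a satellite lies within $\tau$ of $I_\theta$. By (IV.1),
$$\mathbb E_\zeta\,\nu(\text{resonant angles})\le C\ell^2/n.\tag{IV.2}$$

A *peak* is a point
$$s\zeta+(j_1+j_0/\sqrt2)v_1^*+j_2v_2^*,\qquad s\in\{0,\pm1\},\quad j_i\in\mathbb Z,\quad|j_i|\le C_1\ell .$$
The constant $C_1$ is large enough to include every spectral center, in the constructions below, that lies in $B(0,2\ell)$. The index $j_0$ is needed only in Section IV-C.

**Lemma IV.2** [One satellite per scan]. *With probability $1-O(1/\ell)$, the following holds for all $\theta$. If a satellite $z$ is within $\tau$ of $I_\theta$, then every peak other than $0,\pm z$ is at distance at least $\ell^{-8}/4$ from $I_\theta$.*

**Proof.** Write $x\wedge y=x_1y_2-x_2y_1$. Consider the nonzero vectors $p=(j_1+j_0/\sqrt2)v_1^*+j_2v_2^*$ with $|j_i|\le C\ell$. They satisfy $|p|\ge c/\ell$, because $2j_1^2-j_0^2$ is a nonzero integer unless $j_0=j_1=0$.

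For fixed $p$ and $q\in\Lambda^*$, the probability that $|(\zeta+q)\wedge p|<\ell^{-7}$ is therefore $O(\ell^{-6})$. There are $O(\ell^5)$ pairs with $|q|\le3\ell$. With the stated probability, none of these events occurs.

Let $z'\ne0,\pm z$ be a peak with sign $s$, at distance $\gamma\le1$ from $I_\theta$. Then $p=z'-sz$ is one of the vectors above. Hence
$$\ell^{-7}\le|z\wedge p|=|z\wedge z'|\le2\ell(\gamma+\tau),$$
which gives $\gamma\ge\ell^{-8}/4$. ∎

We call such $\zeta$ *generic*. For generic $\zeta$, each resonant angle has a unique satellite.

### B. Hiding a ripple on a lattice

Let $W_n=\{j_1v_1+j_2v_2:|j_1|,|j_2|\le n\}$. Choose $r$ so that $W_n$ contains every lattice point in the support of $\chi$. For an integer $a\ge0$, define
$$X_w=\chi(w)\Big(\tfrac12+\tfrac14\cos2\pi\langle\zeta,w\rangle\Big),\qquad f_w=\tfrac14\chi(w)\cos\Big(2\pi\langle\zeta,w\rangle+\tfrac{a\pi}2\Big).\tag{IV.3}$$
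Then $X$ is a sample.

Let $V(\xi)=\sum_{w\in\Lambda}\chi(w)e^{-2\pi i\langle\xi,w\rangle}$. Poisson summation and Lemma IV.1 give
$$|V(\xi)|\le Cn^2\big(1+n\operatorname{dist}(\xi,\Lambda^*)\big)^{-J},\qquad|V(\xi)|\le Cn^{-J}\ \text{ if }\operatorname{dist}(\xi,\Lambda^*)\ge\tau .\tag{IV.4}$$
Moreover,
$$\hat X(\xi)=\tfrac12V(\xi)+\tfrac18V(\xi-\zeta)+\tfrac18V(\xi+\zeta),\qquad\hat f(\xi)=\tfrac18\big(i^aV(\xi-\zeta)+(-i)^aV(\xi+\zeta)\big).$$
In particular, $|\hat f(0)|\le1$ and $|\hat f(\zeta)|\ge cn^2$.

Let $X'\ge0$ be supported on any set of $O(n^2)$ sites that contains the support of $f$. Then
$$\operatorname{dist}(f,\mathbb RX')^2\ge cn^2.\tag{IV.5}$$
Indeed, evaluate the transform of $f-sX'$ at $0$ and at $\zeta$, and use $|\hat X'(\zeta)|\le\hat X'(0)$. Cauchy–Schwarz gives
$$Cn\|f-sX'\|_2\ge\max\big(|s|\hat X'(0)-1,\ cn^2-|s|\hat X'(0)\big)\ge cn^2/3 .$$

To imitate $f$, a change of PSF must be nearly zero at the origin and nearly constant at the satellite. The next lemma gives the cost of each requirement.

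**Lemma IV.3** [Masking]. *Let $1\le b\le a\le P$ be integers. Let $\Pi$ be a real function with $\Pi(-s)=(-1)^a\Pi(s)$ and $|\Pi(s)|\le C(1+|s|)^P$. Suppose that*
$$|\Pi(s)|\le C|s|^a\ \ (|s|\le1),\qquad|\Pi(s)-1|\le C|s-1|^b\ \ (|s-1|\le1).$$
*For a resonant angle with satellite $z$, set $\rho_0=\langle z,u_\theta\rangle$ and $Q_\theta(\rho)=i^a\Pi(\rho/\rho_0)$. For other angles, set $Q_\theta=0$.*

*Then there is a generic $\zeta$ for which the resonant angles have measure at most $C\ell^2/n$, and the pair (IV.3) satisfies*
$$\iint|\hat\phi(\rho)|^2\big|\hat f(\rho u_\theta)-Q_\theta(\rho)\hat X(\rho u_\theta)\big|^2d\rho\,d\nu(\theta)\le C\big(n^{2-2a}\ell+n^{2-2b}\big).$$

**Proof.** Let $\zeta$ be generic, and let $m_\theta$ denote the inner integral. At resonant angles, $|\rho_0|\ge|z|/2\ge c$. By (H2), the range $|\rho|>\ell$ contributes $O(n^{-2P})$ to $m_\theta$. For a nonresonant angle, (IV.4) gives $m_\theta\le Cn^{-2P}$.

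For a resonant angle, the residual at $\xi=\rho u_\theta$ is
$$-\tfrac12Q_\theta V(\xi)+\tfrac18(i^a-Q_\theta)V(\xi-\zeta)+\tfrac18\big((-i)^a-Q_\theta\big)V(\xi+\zeta).$$
By Lemma IV.2 and (IV.4), on $I_\theta$ these three terms are $O(\ell^Pn^{-J})$ except within $\tau$ of $0$, $z$ and $-z$, respectively.

Near the origin, $|Q_\theta|\le C|\rho|^a/(1+|z|)$. The first term thus contributes at most
$$C(1+|z|)^{-2}\int|\rho|^{2a}n^4(1+n|\rho|)^{-2J}d\rho\le C(1+|z|)^{-2}n^{3-2a}.$$

Near $z$, we have $|i^a-Q_\theta|\le C|\rho-\rho_0|^b$ and $|\hat\phi|^2\le C(1+|z|)^{-2}$. Put $y=|z\wedge u_\theta|$, the distance from $z$ to the line. The second term contributes at most
$$C(1+|z|)^{-2}\int|x|^{2b}n^4(1+n|x|+ny)^{-2J}dx\le C(1+|z|)^{-2}n^{3-2b}(1+ny)^{-2}.$$
The third term is the complex conjugate of the second at $-\rho$.

So for every $\theta$,
$$m_\theta\le Cn^{-2P}+C\sum_{\substack{z\in\zeta+\Lambda^*\\|z\wedge u_\theta|\le\tau}}\frac{n^{3-2a}+n^{3-2b}(1+n|z\wedge u_\theta|)^{-2}}{(1+|z|)^2}.$$
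By (IV.1), the expectation of the right side over $\zeta$ is at most $C(\tau n^{3-2a}+n^{2-2b})$, uniformly in $\theta$. Integrate against $\nu$. Markov's inequality, (IV.2) and Lemma IV.2 then give one $\zeta$ with all the stated properties. ∎

**Theorem IV.4** [The lattice exponent is sharp]. *Assume (H2), and let $b=\lfloor(P+1)/3\rfloor$. For every lattice, every design and every large $n$, there is a sample on $W_n$ with*
$$\lambda_P(X)\le\begin{cases}Ck^{-b}\log k,&P\equiv2\pmod3,\\Ck^{-b},&\text{otherwise.}\end{cases}$$

**Proof.** For $P=1$, take any sample and let $F$ be a single unit intensity. Then $\mathcal M_1(F\mid X)\le\|\phi\|_2^2$ and $\operatorname{dist}(F,\mathbb RX)^2\ge1/2$.

For $P\ge2$, take $a=b$ if $P=3b-1$, and $a=b+1$ otherwise. Let
$$\Pi(s)=\frac{\int_0^sx^{a-1}(1-x^2)^{b-1}dx}{\int_0^1x^{a-1}(1-x^2)^{b-1}dx}.$$
This polynomial satisfies the hypotheses of Lemma IV.3. It contains only the powers $a,a+2,\dots,a+2b-2$, and $a+2b-2\le P-1$. Hence $i^a\Pi(\rho/\rho_0)\in\mathcal Q_P$.

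Lemma IV.3 therefore bounds $\mathcal M_P(f\mid X)$. Divide by (IV.5). ∎

This explains the factor three in the exponent. Each extra order of cancellation uses one power of $\rho$ at the origin and two at the satellite, where the real and imaginary parts must both match.

### C. Hiding a ripple on interlaced rows

On a lattice, all satellites carry the same values of $\hat f/\hat X$. Adding rows with an incommensurate spacing removes this constraint. We can then shape $\hat X$ so that a single monomial cancels the ripple to high order.

**Theorem IV.5** [The general exponent is sharp]. *Assume (H2). For every $d>0$, every design and every large $n$, there is a $d$-separated sample with*
$$\lambda_P(X)\le Ck^{-(P-1)}\log^2k .$$

**Proof.** For $P\le2$, use Theorem IV.4. Now let $a=P-1\ge2$, and choose units so that $d=1/2$. The union of
$$\Lambda=\mathbb Z^2\qquad\text{and}\qquad\Lambda'=\sqrt2\,\mathbb Z\times(\mathbb Z+\tfrac12)$$
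is $d$-separated. Let $W$ be its intersection with $B(0,4n)$. Let $\chi$ and $\tilde\chi$ be the windows with $r=1$ and $r=2$, with a common $\tau$. By Lemma IV.2 and (IV.2), we may fix a generic $\zeta$ whose resonant angles have measure at most $C\ell^2/n$.

*The sample.* Set $f_w=\frac14\chi(w)\cos2\pi\langle\zeta,w\rangle$ on $\Lambda$, and $f=0$ on $\Lambda'$.

For each integer $|m|\le2\ell$, let $\pi_m$ be the Taylor polynomial of degree $a-1$, at $s=0$, of $(\zeta_1+m+s)^{-a}$. Since $|\zeta_1+m|\ge(1+|m|)/8$, its coefficients are $O((1+|m|)^{-a})$. Also, uniformly in $m$,
$$(\zeta_1+m+s)^a\,\pi_m(s)=1+O(|s|^a)\qquad(|s|\le1).\tag{IV.6}$$

Define $g_m$ by
$$\hat g_m\big(\zeta+(m,0)+\eta\big)=i^{-a}\pi_m(\eta_1)\hat\chi(\eta).$$
This is a modulated combination of derivatives of $\chi$. It is supported where $\tilde\chi=1$, and $|g_m|\le C(1+|m|)^{-a}$. As $a\ge2$, the real function $g=\sum_m(g_m+\bar g_m)$ satisfies $|g|\le C_2$ for a constant $C_2>0$. Put
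$$X=\tfrac12\tilde\chi\ \text{ on }\Lambda,\qquad X=\tfrac12\tilde\chi+\frac{g}{4C_2}\ \text{ on }\Lambda'.$$
Then $X$ is a sample, and (IV.5) applies.

*Its spectrum.* Poisson summation on $\Lambda'$ reads
$$\sum_{w\in\Lambda'}G(w)e^{-2\pi i\langle\xi,w\rangle}=\frac1{\sqrt2}\sum_{j_0,j_2\in\mathbb Z}(-1)^{j_2}\,\hat G\big(\xi-(j_0/\sqrt2,\,j_2)\big).$$
So $\hat X$ is a sum of bumps whose centers form $O(\ell)$ translated lattices. The centers in $B(0,2\ell)$ are peaks. By Lemma IV.1, the bumps centered at distance at least $\tau$ from $\xi$ contribute $O(\ell n^{-J})$ in total at $\xi$.

*The misfit.* At nonresonant angles take $Q_\theta=0$. As in Lemma IV.3, the squared residual norm is $O(n^{-2P})$.

At a resonant angle with satellite $z=\zeta+(m,j_2)$, take
$$Q_\theta(\rho)=\frac{C_2(-1)^{j_2}}{\sqrt2}\,(i\rho\cos\theta)^a\in\mathcal Q_P .$$
By (H2) and Lemma IV.2, the squared residual integrates to $O(n^{-2P})$ outside the $\tau$-neighborhoods of $0$ and $\pm z$.

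Exactly one bump of $\hat X$ is centered at $z$, because $\sqrt2$ is irrational and $2\zeta_2\notin\mathbb Z$. At $\rho u_\theta=z+\eta$ with $|\eta|\le\tau$, we have $\rho\cos\theta=\zeta_1+m+\eta_1$. Up to errors $O(\ell^Pn^{-J})$,
$$\hat f=\tfrac18\hat\chi(\eta),\qquad Q_\theta\hat X=\tfrac18(\zeta_1+m+\eta_1)^a\pi_m(\eta_1)\hat\chi(\eta).$$
By (IV.6), their difference is $O\big(|\eta|^an^2(1+n|\eta|)^{-J}\big)$. Its square integrates along the line to $O(n^{3-2a})$. The same holds near $-z$ by conjugation.

Near the origin, $\hat f=O(n^{-J})$ and $|Q_\theta|\le C|\rho|^a$. Up to the same errors, $|Q_\theta\hat X|\le C|\rho|^an^2(1+n|\rho|)^{-J}$. This again contributes $O(n^{3-2a})$.

Integrating over the angles gives $\mathcal M_P(f\mid X)\le Cn^{2-2a}\ell^2$. Divide by (IV.5). ∎

### D. The point spread function of the electrochemical probe

The linear family of Section II allows signed PSFs. We now give a finite perturbation within the family used in [1], where the PSF is a two-sided decaying function convolved with a Gaussian of unknown width.

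Write $\psi_\sigma$ for the convolution of a fixed real $\psi_0\in L^1$ with the Gaussian density of standard deviation $\sigma$. This covers the PSF of [1] whenever its decay exponents exceed one. Let $\mathcal R_\theta^\sigma$ denote the scan with PSF $\psi_\sigma$.

**Theorem IV.6** [Unknown width]. *Let $D$ be any integrable radial motif, such as a hard disc. Fix a lattice and $\sigma>0$. For every design, every $0<\mu\le1/2$ and every large $n$, there are samples $X,F$ on $W_n$ and widths $\sigma_\theta$ such that*
$$\operatorname{dist}(F,\mathbb RX)^2\ge c\mu^2k,\qquad\int\big\|\mathcal R_\theta^\sigma[F]-\mathcal R_\theta^{\sigma_\theta}[X]\big\|_2^2\,d\nu(\theta)\le C\mu^2 .$$
*The widths satisfy $\sigma^2\le\sigma_\theta^2\le\sigma^2+C\mu$. They equal $\sigma$ outside a set of measure $Ck^{-1/2}\log^2k$. The constants do not depend on $\mu$.*

*If $C\mu^2$ is replaced by $\mu^2(\log k)^{C}$, all $k$ intensities of both samples can be taken in $[1/4,3/4]$.*

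**Proof.** The nominal profile satisfies (H2). Apply Lemma IV.3 with $P=3$, $a=2$, $b=1$ and
$$\Pi(s)=\frac{1-(1-\mu)^{s^2}}{\mu}.$$
Its hypotheses hold uniformly in $\mu$. Let $F=X+\mu f$, which is $X$ with its ripple multiplied by $1-\mu$. At a resonant angle,
$$1+\mu Q_\theta(\rho)=(1-\mu)^{\rho^2/\rho_0^2}.$$
This is the Fourier transform of a Gaussian of variance $-\log(1-\mu)/(2\pi^2\rho_0^2)\le C\mu$. Add this variance to $\sigma^2$ to define $\sigma_\theta^2$, and keep $\sigma_\theta=\sigma$ at the other angles.

The difference of the two scans has transform $\mu\hat\phi(\hat f-Q_\theta\hat X)$. Lemma IV.3 and (IV.5) give the first assertions.

For the last assertion, replace the background $\chi/2$ in $X$ and $F$ by the constant $1/2$ on $W_n$. The distance bound (IV.5) still applies. In the residual, $V(\xi)$ is replaced by the transform $U$ of the indicator of $W_n$, which satisfies
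$$|U(\xi)|\le C\prod_{j=1}^2\min\big(n,\ \operatorname{dist}(\langle\xi,v_j\rangle,\mathbb Z)^{-1}\big).$$

Fix a resonant angle. By Lemma IV.2, all nonzero points of $\Lambda^*$ are at distance at least $c\ell^{-8}$ from $I_\theta$. Applying this to $v_1^*$ and $v_2^*$ gives $|\langle u_\theta,v_j\rangle|\ge c\ell^{-8}$ for both $j$. Also $|Q_\theta(\rho)|\le C\rho^2$.

For $|\rho|$ below a small constant, these bounds give $|Q_\theta U|\le C\ell^{16}$. On the rest of $I_\theta$, at least one factor in the bound for $U$ is at most $C\ell^8$. The square of either factor has integral at most $Cn\ell^8$ over $|\rho|\le\ell$. Together with (H2), this gives
$$\int|\hat\phi\,Q_\theta U|^2d\rho\le n\ell^{C}.$$
The resonant angles have measure at most $C\ell^2/n$, and $Q_\theta=0$ at all others. ∎

**Remark IV.7.** This obstruction applies to every algorithm, even one that is given the sites. The midpoint of the two data sets is within $C\mu$, in root mean square, of both. Any estimate computed from it is at distance at least $c\mu\sqrt k$ from one of the two images. For fixed $\mu$, noise with the energy of a bounded number of discs thus causes a constant relative error in the whole image.

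## V. Summary & Discussion

With a known PSF, separation alone keeps the least eigenvalue of line scans bounded away from zero. Under (H1) and (H2), fitting $P$ linear PSF parameters per scan lowers it, in the worst case over samples of fixed density, to $k^{-(P-1)}$. On a fixed lattice it falls only to $k^{-\lfloor(P+1)/3\rfloor}$. Both rates hold up to logarithmic factors for uniform angles, and no design has a better exponent. Ordered samples are a natural target for line probes, and for them a richer PSF model can carry a substantial cost.

Several questions remain open.

- The logarithmic gaps are unresolved.
- Our stability estimates use all angles and a common separated set of sites. Versions with few scans or with off-grid position errors would be useful.
- The exponents above one use samples that fade at the boundary. For intensities bounded away from zero, and for the five-parameter family of [1], we prove only a loss of order $k$, up to logarithms. We do not determine the exact exponent in either case.
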